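# The efficiency of Kronecker correlation structures in crossover designs with repeated measures and no washout

Claude

*Autonomous unpublished manuscript*

## Abstract

In a crossover design without washout, the period and the time within the period are two coordinates of a single time axis. We ask how efficient generalized estimating equations (GEE) with a Kronecker working correlation can be when the errors are stationary along that axis. The criterion is the worst efficiency over design matrices, maximized over both Kronecker factors. Under short memory it converges to $1-\gamma^2$ as the periods grow longer, where $\gamma$ is the maximal correlation between past and future. Treating the periods as independent attains this limit, and a single carryover curve prevents every Kronecker structure from exceeding it. With a random subject effect we find the exact asymptotic constant. Under long memory with finitely many spectral poles we find the exact order, uniformly in the number and length of the periods. In these two cases the between-period factor reduces the variance inflation at best to the order of its square root.

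## 1. Introduction

In a crossover experiment each subject receives a sequence of treatments over $P$ periods. When the response is recorded $L$ times per period, a GEE analysis (Liang and Zeger, 1986) needs a working correlation matrix of order $PL$. Cruz, Melo and Martinez (2022, 2023) proposed and implemented the structure $\Psi\otimes R$, where $\Psi$ describes correlation between periods and $R$ describes correlation within them. They were motivated by a blood pressure trial with $(P,L)=(3,10)$ and a dairy cattle trial with $(P,L)=(2,3)$. Neither trial had a washout, and both were analyzed with time-varying carryover effects.

Without a washout, the last measurement of one period immediately precedes the first of the next. It is then natural to suppose that one stationary error process runs through the whole experiment. Indeed, Cruz et al. (2022) include autoregressive and exchangeable matrices of order $PL$ among their competing models. Such matrices are generally not Kronecker products.

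Kronecker structures for two repeated factors go back at least to Galecki (1994). Drton, Kuriki and Hoff (2021) and McCormack and Hoff (2023) studied their estimation. Van Loan and Pitsianis (1993) and Genton (2007) studied Kronecker approximation in the Frobenius norm, which does not measure regression efficiency. Bloomfield and Watson (1975) and Wang and Carey (2003) examined the efficiency lost through a given misspecified correlation. The closest result to ours is that of Eisenstat, Lewis and Schultz (1982). For two periods, it implies that the true diagonal blocks minimize the relative condition number among *block-diagonal* working matrices.

These works do not say how efficient the best Kronecker structure is, or what $\Psi$ contributes, and we have not found these questions treated elsewhere. In this study we answer them for short-memory errors, for short-memory errors with a subject effect as in Diggle (1988), and for the long-memory spectra of Woodward, Cheng and Gray (1998).

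The second section defines the model and the criterion. The third states the results. The fourth gives finite-sample values for the two designs above, and the fifth concludes. The proofs are in the appendices.

## 2. Crossover designs with stationary repeated measures

Throughout, $P\ge2$. Let $(Z_t)_{t\in\mathbb Z}$ be a real, centered, second-order stationary process with
$$\operatorname{Cov}(Z_t,Z_{t+h})=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ih\theta}f(\theta)\,d\theta,\qquad \int_{-\pi}^{\pi}\log f(\theta)\,d\theta>-\infty .$$
The last condition says that $Z$ is purely nondeterministic. Let $T_N$ be the covariance matrix of $N$ consecutive values, and let $\mathbf Z_j=(Z_{(j-1)L+1},\dots,Z_{jL})^T$.

We assume that the Pearson residuals of each subject, listed in time order, have covariance matrix
$$\Sigma=T_{PL}+\sigma^2\mathbf 1\mathbf 1^T,\tag{1}$$
where $\sigma^2\ge0$ is the variance of a subject effect. The $L\times L$ blocks of $\Sigma$ are denoted by $\Sigma_{jj'}$. Only second moments are used, so the responses need not be Gaussian.

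Let $\gamma$ be the supremum of the correlations between a finite linear combination of $\{Z_t:t\le0\}$ and one of $\{Z_t:t\ge1\}$. Helson and Szegő (1960) proved that $\gamma<1$ if and only if
$$\log f=\phi+\tilde\psi,\qquad \|\phi\|_\infty<\infty,\quad\|\psi\|_\infty<\pi/2,\tag{2}$$
for real functions $\phi,\psi$, where $\tilde\psi$ is the conjugate function of $\psi$.

We write $A[x]=x^*Ax$, and inequalities between matrices are inequalities between quadratic forms. The vectors $e_j$ are the standard basis vectors.

Let $X_i$ be the derivative of the mean vector of subject $i$ with respect to the regression parameters, with rows divided by the marginal standard deviations. If the working matrix is $K$, or is estimated with limit $K$ under the usual regularity conditions, the asymptotic covariance of the GEE estimator is
$$V_K=\Big(\sum_iX_i^TK^{-1}X_i\Big)^{-1}\Big(\sum_iX_i^TK^{-1}\Sigma K^{-1}X_i\Big)\Big(\sum_iX_i^TK^{-1}X_i\Big)^{-1}.$$
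Let $\kappa(K)$ be the ratio of the largest to the smallest eigenvalue of $K^{-1}\Sigma$. The worst efficiency over full-rank designs and linear functions of the parameters is
$$\operatorname{eff}(K)=\inf_{X,\;c\neq0}\frac{V_\Sigma[c]}{V_K[c]}=\frac{4\kappa(K)}{(1+\kappa(K))^2}.\tag{3}$$
This follows from the matrix Kantorovich inequality (Marshall and Olkin, 1990): if $A>0$ has condition number $\kappa$ and $U^TU=I$, then $U^TAU\le\frac{(1+\kappa)^2}{4\kappa}(U^TA^{-1}U)^{-1}$, with equality for a suitable single column $U$.

The quantities of interest are
$$\kappa_{P,L}=\inf_{\Psi>0,\;R>0}\kappa(\Psi\otimes R),\qquad E_{P,L}=\frac{4\kappa_{P,L}}{(1+\kappa_{P,L})^2}.$$
The factors need not have unit diagonal, so upper bounds on $E_{P,L}$ also cover heteroscedastic working models. For comparison, $\kappa^I_{P,L}$ denotes the infimum with $\Psi=I$, and $\kappa^W_{P,L}$ the infimum with $R$ equal to the true within-period matrix $\Sigma_{11}$.

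## 3. Efficiency of the Kronecker correlation matrix

We begin without a subject effect. Let $Q_j=((\Sigma^{-1})_{jj})^{-1}$ be the error covariance of the best linear predictor of $\mathbf Z_j$ from the other periods. A regressor $e_P\otimes v$ represents a carryover effect with time profile $v$ in the last period.

**Theorem 3.1.** *Let $\sigma=0$.*

*(i) Let $0\ne y\in\mathbb R^L$. In the model with the single regressor $e_P\otimes Q_1y$, every Kronecker working matrix has efficiency at most $Q_P[y]/Q_1[y]$.*

*(ii) For every $f$,*
$$\limsup_{L\to\infty}\ \sup_{P\ge2}E_{P,L}\le1-\gamma^2 .$$

*(iii) For $P=2$, both $E_{P,L}$ and $\operatorname{eff}(I\otimes T_L)$ converge to $1-\gamma^2$ as $L\to\infty$. If $f$ is continuous and positive, this holds uniformly in $P\ge2$.*

*(iv) For each fixed $P$, $\inf_LE_{P,L}>0$ if and only if $f$ satisfies (2).*

*Proof.* See Appendix A.

Thus, under short memory, the between-period factor contributes nothing in the limit. By (i), this remains true if both factors are chosen with knowledge of the least favorable regressor. If a washout of $w$ time units separates the periods, the same proofs give (i)–(iii), with $\gamma$ computed between $\{Z_t:t\le0\}$ and $\{Z_t:t>w\}$.

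One might add further terms, as in nested exchangeable and other variance-component models. Sums of Kronecker products of symmetric matrices are fully symmetric in the sense of Gneiting (2002). With many periods they face the same limit.

**Theorem 3.2.** *Let $\sigma=0$ and fix $P$. For each $L$, let $K_L>0$ be a sum of any number of products $A\otimes B$, with $A$ and $B$ real symmetric of orders $P$ and $L$. Then*
$$\limsup_{L\to\infty}\operatorname{eff}(K_L)\le1-\gamma^2\cos^2\frac{\pi}{P+1}.$$

*Proof.* See Appendix B.

Outside short memory $\Psi$ can help, but only to a limited extent.

**Theorem 3.3.** *For every $f$, every $\sigma\ge0$ and fixed $P$, as $L\to\infty$,*
$$(1-o(1))\sqrt{\kappa^I_{P,L}}\le\kappa_{P,L}\le\kappa^I_{P,L}.$$

*Proof.* See Appendix B.

A subject effect attains the order of this square root. To give the constant, define for $0\le s<1$ and $\xi,\eta\in\mathbb R^P$
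$$N_s(\xi,\eta)=|\xi|^2+|\eta|^2+2s\sum_{j=1}^{P-1}\xi_j\eta_{j+1},$$
$$D_s(\xi,\eta)=\frac{P(1+s)}{2(P+s)}|\xi+\eta|^2+\frac{P(1-s)}{2(P-s)}|\xi-\eta|^2 .$$
Let $\Theta_P(s)$ be the maximum of $N_s/D_s$ over nonzero pairs with $\sum_j\xi_j=\sum_j\eta_j=0$. This is an eigenvalue problem of order $2P-2$. In particular, $\Theta_P(0)=1$ and $\Theta_2(s)=(4-s^2)/(4-4s)$.

**Theorem 3.4.** *Let $f$ be continuous and positive, let $\sigma>0$, and fix $P$. As $L\to\infty$,*
$$\kappa_{P,L}\sim\left(\frac{\Theta_P(\gamma)\,\sigma^2PL}{f(0)}\right)^{1/2},\qquad E_{P,L}\sim\frac4{\kappa_{P,L}},$$
*whereas $\kappa^I_{P,L}\asymp\kappa^W_{P,L}\asymp L$.*

*Proof.* See Appendix C.

Under long memory, the answer depends on how the period length aligns with the cycles of the process. Let $\langle\theta\rangle$ denote the distance from $\theta$ to $2\pi\mathbb Z$.

**Theorem 3.5.** *Let $\sigma=0$, and suppose that*
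$$f(\theta)\asymp\prod_{r=1}^m|e^{\mathrm i\theta}-e^{\mathrm i\theta_r}|^{-2d_r},\qquad \tfrac12>d_1\ge\dots\ge d_m>0,$$
*where the $\theta_r$ are distinct modulo $2\pi$. Uniformly in $P\ge2$ and $L>m$, with constants depending only on $f$,*
$$\kappa_{P,L}\asymp\Lambda:=\max_{1\le r,s\le m}\Big(\sqrt P+P\,\langle L(\theta_r-\theta_s)\rangle\Big)^{d_r+d_s}.\tag{4}$$
*This order is attained by a circulant correlation matrix $\Psi$ and a Toeplitz correlation matrix $R$. In contrast, $\kappa^I_{P,L}\asymp\kappa^W_{P,L}\asymp P^{2d_1}$.*

*Proof.* See Appendix D.

For one pole at zero, (4) gives $P^d$ in place of $P^{2d}$. For a persistent rhythm with poles at $\pm\theta$, it gives $(\sqrt P+P\langle2L\theta\rangle)^{2d}$. The full gain then requires each period to contain a whole number of half-cycles, up to a phase error of order $P^{-1/2}$. If the phase error stays bounded away from zero, $\Psi$ gains only a constant factor.

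## 4. Application

We evaluate the criterion at the dimensions of the two trials, taking as true each of the two correlated whole-sequence models considered by Cruz et al. (2022). These are calculations under assumed models, not a reanalysis of the data.

First let $\Sigma_{tt'}=\rho^{|t-t'|}$ with $0<\rho<1$, so that $\gamma=\rho$. Theorem 3.1(i) with $y=e_1$ gives
$$E_{P,L}\le\frac{1-\rho^2}{1-\rho^{2L}}.$$
The corresponding carryover profile is $v_k=\rho^{k-1}-\rho^{2L+1-k}$, which is nearly an exponential decay.

For $P=2$ we have $\operatorname{eff}(I\otimes T_L)\ge1-\rho^2$. For general $P$ and $j<j'$,
$$\Sigma_{jj'}=\rho^{1+(j'-j-1)L}(T_Le_L)(T_Le_1)^T,$$
and $(y^TT_Le_L)^2+(y^TT_Le_1)^2\le(1+\rho^{L-1})T_L[y]$. Summing the geometric series shows that $\Sigma$ lies between $(1-\delta)I\otimes T_L$ and $(1+\delta)I\otimes T_L$, where $\delta=(\rho+\rho^L)/(1-\rho^L)$. Hence $\operatorname{eff}(I\otimes T_L)\ge1-\delta^2$.

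**Table 1.** Intervals containing both $\operatorname{eff}(I\otimes T_L)$ and $E_{P,L}$ under autoregressive errors, rounded outward.

| $\rho$ | Dairy cattle, $(2,3)$ | Blood pressure, $(3,10)$ |
|---|---|---|
| 0.3 | [0.910, 0.911] | [0.909, 0.911] |
| 0.5 | [0.750, 0.762] | [0.748, 0.751] |
| 0.7 | [0.510, 0.579] | [0.438, 0.511] |

Next let $\Sigma$ be exchangeable with correlation $\alpha>0$, let $L\ge2$, and put $\lambda=1+PL\alpha/(1-\alpha)$. Applying inequality (B.1) to constant vectors and contrasts gives $\kappa_{P,L}\ge\sqrt\lambda$. Two positively correlated exchangeable factors, each with condition number $\sqrt\lambda$, give equality. Comparing the constant vector with a period contrast gives $\kappa^I_{P,L}\ge\lambda$, with equality at $K=I$.

For $\alpha=0.5$, freeing $\Psi$ therefore raises the best worst-case efficiency from 0.44 to 0.80 in the cattle design. In the blood pressure design it rises from 0.12 to 0.52.

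## 5. Conclusions

The value of the between-period factor depends on the source of the correlation. Short-range correlation across period boundaries costs a fraction $\gamma^2$ of the worst-case efficiency for long periods, and no Kronecker structure recovers it. With a subject effect or suitably aligned long memory, $\Psi$ reduces the variance inflation to the order of its square root.

That gain requires choosing the factors jointly. By Theorems 3.4 and 3.5, fixing $R$ at the true within-period correlation loses the gain, whatever $\Psi$ is then used. All these conclusions concern the least favorable design, and a particular treatment contrast may be estimated much more efficiently.

## Appendix A

We first describe the covariance for long periods. Let $S$ be the $P\times P$ matrix with $S_{j,j+1}=1$ and zeros elsewhere. Matrix norms are operator norms.

**Lemma A.1.** *Let $f$ be continuous and positive. There are real matrices $M=M_L$ with $M^2=0$ and $\|M\|\to\gamma$ such that, in norm and uniformly in $P$,*
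$$(I\otimes T_L^{-1/2})\,T_{PL}\,(I\otimes T_L^{-1/2})=I+S\otimes M+S^T\otimes M^T+o(1).\tag{A.1}$$
*After an orthogonal change of basis in $\mathbb R^L$, the main term is the direct sum of an identity and the forms $N_s$, where $s$ runs over the nonzero singular values of $M$.*

*Proof.* Put $H=\operatorname{Cov}(\mathbf Z_1,\mathbf Z_2)$ and $M_0=T_L^{-1/2}HT_L^{-1/2}$. The norm of $M_0$ is the largest canonical correlation between adjacent periods, so it increases to $\gamma$. The spectrum of every $T_N$ lies in $[\min f,\max f]$.

Given $\varepsilon>0$, take a Fejér mean $g$ of $f$, of degree $r$, with $\|f-g\|_\infty\le\varepsilon$. Replacing $f$ by $g$ changes $T_{PL}$, $T_L$ and $H$ by at most $\varepsilon$ in norm. For $L\ge r$, the matrix $T_{PL}(g)$ is block tridiagonal. This proves (A.1) with $M_0$ in place of $M$.

Choose a polynomial $q$ within $\varepsilon$ of $1/t$ on $[\min f,\max f]$. Then $HT_L^{-1}H$ is within $O(\varepsilon)$ of $H(g)\,q(T_L(g))\,H(g)$. The matrix $H(g)$ is supported in its last $r$ rows and first $r$ columns, and $q(T_L(g))$ has bandwidth at most $r\deg q$. The product therefore vanishes for $L>r(\deg q+2)$. Hence $\|M_0^2\|\to0$.

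If $M_0^2=0$, take $M=M_0$. Otherwise let $\delta=\|M_0^2\|^{1/2}$, and let $\Pi$ project onto the left singular vectors of $M_0$ with singular value greater than $\delta$. Then $\|(I-\Pi)M_0\|\le\delta$. Also $\Pi=M_0B$ for some $B$ with $\|B\|\le1/\delta$, so $\|M_0\Pi\|\le\delta$. Thus $M=\Pi M_0(I-\Pi)$ has square zero and is within $2\delta$ of $M_0$.

Since $M^2=0$, its left and right singular vectors for nonzero singular values together form an orthonormal system. For a pair $a,b$ with $Mb=sa$, the main term of (A.1) takes the value $N_s(\xi,\eta)$ at $\xi\otimes a+\eta\otimes b$. Different pairs do not interact. ∎

**Proof of Theorem 3.1.**

(i) Put $v=Q_1y$ and $x=e_P\otimes v$. For $K=\Psi\otimes R$, the weight vector $K^{-1}x/K^{-1}[x]$ of the estimator has the form $a\otimes z$, with $a_P\,z^Tv=1$.

The scalar sequence $z^T\mathbf Z_j$ is stationary in $j$, so its covariance matrix is symmetric Toeplitz. If $\check a$ is $a$ in reverse order, it follows that
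$$V_K=\Sigma[a\otimes z]=\Sigma[\check a\otimes z].$$
Since $(\check a\otimes z)^T(e_1\otimes v)=1$, the Cauchy–Schwarz inequality gives
$$V_K\ge\frac1{\Sigma^{-1}[e_1\otimes v]}=\frac1{Q_1^{-1}[v]}=\frac1{Q_1[y]}.$$
The same inequality gives
$$V_\Sigma=\frac1{Q_P^{-1}[v]}\le\frac{Q_P[y]}{(y^Tv)^2}=\frac{Q_P[y]}{Q_1[y]^2}.$$
Dividing proves (i).

(ii) We may assume $\gamma>0$. Fix $0<g<\gamma$. For some $r$, there is a unit-variance combination $W=\sum_{k=1}^ry_kZ_k$ whose correlation with a combination of $Z_{1-r},\dots,Z_0$ is at least $g$. For $L\ge r$, extend $y$ by zeros. By stationarity, $Q_P[y]\le1-g^2$.

Moreover, $Q_1[y]$ is at least the squared distance from $W$ to the closed span of $\{Z_t:t>L\}$. The reversed process has the same covariance as $Z$, so it is also purely nondeterministic. These spans therefore decrease to $\{0\}$, and the distance tends to 1. Neither bound depends on $P$. Apply (i) and let $g\uparrow\gamma$.

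(iii) If the support of $x'$ lies entirely before that of $x''$, the definition of $\gamma$ gives
$$(1-\gamma)(\Sigma[x']+\Sigma[x''])\le\Sigma[x'+x'']\le(1+\gamma)(\Sigma[x']+\Sigma[x'']).\tag{A.2}$$
For $P=2$, (3) now yields $\operatorname{eff}(I\otimes T_L)\ge1-\gamma^2$.

If $f$ is continuous and positive, then $\gamma<1$ by (2). The eigenvalues of $N_s$ are $1$ and $1\pm s$. Lemma A.1 therefore yields $\operatorname{eff}(I\otimes T_L)\ge1-\gamma^2-o(1)$, uniformly in $P$. In both cases (ii) supplies the matching upper bound.

(iv) If $\gamma=1$, then $E_{P,L}\to0$ by (ii). If $\gamma<1$, bisect the set of periods repeatedly and apply (A.2). For all $L$, this gives
$$\kappa(I\otimes T_L)\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^{\lceil\log_2P\rceil}.\qquad∎$$

## Appendix B

Any $K>0$ can be rescaled so that $K\le\Sigma\le\kappa(K)K$. These inequalities, like (A.2), extend to complex vectors by separating real and imaginary parts. Since $(\Psi\otimes R)[u\otimes y]=\Psi[u]R[y]$, all nonzero complex vectors $u,u',y,y'$ satisfy
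$$\kappa_{P,L}^2\ge\frac{\Sigma[u\otimes y]\;\Sigma[u'\otimes y']}{\Sigma[u\otimes y']\;\Sigma[u'\otimes y]}.\tag{B.1}$$

**Proof of Theorem 3.2.** Choose finite unit-variance combinations of the past and of the future with covariance $g$ close to $\gamma$. Place their coefficients at the end and at the start of a period, respectively, to obtain $a,b\in\mathbb R^L$. Then $\operatorname{Cov}(a^T\mathbf Z_j,b^T\mathbf Z_{j+1})=g$. All other covariances between distinct members of the family $\{a^T\mathbf Z_j,b^T\mathbf Z_j\}$ tend to zero, by the Riemann–Lebesgue lemma.

Put $\phi_j=\sin(j\pi/(P+1))$, $\zeta_j=\mathrm i^{\,j}\phi_j$ and $y=a+\mathrm ib$. With $c=\cos(\pi/(P+1))$, we have $\sum_{j<P}\phi_j\phi_{j+1}=c|\phi|^2$. Therefore
$$\Sigma[\zeta\otimes y]\to2|\phi|^2(1-gc),\qquad \Sigma[\bar\zeta\otimes y]\to2|\phi|^2(1+gc).$$
Every real symmetric $A$ satisfies $A[\zeta]=A[\bar\zeta]$, so $K_L$ takes the same value at these two vectors. Hence $\liminf\kappa(K_L)\ge(1+gc)/(1-gc)$. Let $g\to\gamma$ and use (3). ∎

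**Proof of Theorem 3.3.** The upper bound is immediate. For the lower bound, let $y=e_1-e_2$ and $\Gamma=(y^T\Sigma_{jj'}y)_{j,j'}$. The subject effect cancels from $\Gamma$. Its diagonal is a fixed positive constant, and its other entries tend to zero. Thus $\operatorname{cond}\Gamma\to1$.

If $\Psi\otimes R\le\Sigma\le\kappa\,\Psi\otimes R$, then $R[y]\Psi\le\Gamma\le\kappa R[y]\Psi$. Consequently,
$$\kappa^I_{P,L}\le\kappa(I\otimes R)\le\kappa\operatorname{cond}\Psi\le\kappa^2\operatorname{cond}\Gamma .$$
Take the infimum over $\Psi$ and $R$. ∎

## Appendix C

**Proof of Theorem 3.4.** Write
$$\Omega=T_{PL},\quad u=\mathbf 1_P/\sqrt P,\quad v=\mathbf 1_L/\sqrt L,\quad z=u\otimes v,\quad\lambda=\sigma^2PL,\quad f_0=f(0),$$
so that $\Sigma=\Omega+\lambda zz^T$. Define $G=\{(u^T\otimes I)\Omega^{-1}(u\otimes I)\}^{-1}$. Equivalently,
$$G[y]=\min\{\Omega[x]:(u^T\otimes I)x=y\}.\tag{C.1}$$
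The spectrum of $G$ lies in $[\min f,\max f]$. Let $\Theta^+$ and $\Theta^-$ be the maxima of $\Omega[x]/(I\otimes G)[x]$ over $u^\perp\otimes\mathbb R^L$ and $u^\perp\otimes v^\perp$, respectively.

*Step 1: $\Theta^+\to\Theta_P(\gamma)$.* The choice $\xi=-\eta=e_1-e_2$ shows that $\Theta_P(s)>1$ for $s>0$. The form $N_s$ is affine in $s$, the form $D_s$ is concave in $s$, and $N_0=D_0$. On zero-sum pairs, for $0\le t\le1$,
$$N_{ts}=tN_s+(1-t)N_0\le\Theta_P(s)\{tD_s+(1-t)D_0\}\le\Theta_P(s)D_{ts}.$$
Thus the continuous function $\Theta_P$ is nondecreasing.

Regard $\Theta^+$ as a function of $\Omega$. It is unchanged under congruence by $I\otimes B$ with $B$ invertible. By (C.1), $G$ is monotone and homogeneous in $\Omega$. We may therefore compute $\Theta^+$, up to a factor $1+o(1)$, from the direct sum in Lemma A.1.

The matrix of $N_s$ consists of $P-1$ copies of $\left(\begin{smallmatrix}1&s\\s&1\end{smallmatrix}\right)$, on the pairs $(\xi_j,\eta_{j+1})$, and an identity on $(\xi_P,\eta_1)$. For this summand,
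$$G^{-1}=\frac{P-1}P\begin{pmatrix}1&s\\s&1\end{pmatrix}^{-1}+\frac1PI .$$
So $G$ has eigenvalues $P(1\pm s)/(P\pm s)$ on the vectors $(1,\pm1)$, and $I\otimes G$ is the form $D_s$. Taking the maximum over summands gives $\Theta^+=(1+o(1))\Theta_P(\|M\|)\to\Theta_P(\gamma)$.

*Step 2: $\Theta^-\to\Theta_P(\gamma)$.* Let $F_L$ be the Fejér kernel. By Parseval's identity and continuity of $f$,
$$|(\Omega-f_0I)(\xi\otimes v)|^2\le\frac{P|\xi|^2}{2\pi}\int_{-\pi}^{\pi}|f-f_0|^2F_L\,d\theta=o(|\xi|^2).$$
It follows that $\Omega^{-1}z=z/f_0+o(1)$, and hence $Gv=f_0v+o(1)$. With $\Pi=I-vv^T$, we obtain in norm
$$\Omega=(I\otimes\Pi)\Omega(I\otimes\Pi)+f_0I\otimes vv^T+o(1),\qquad G=\Pi G\Pi+f_0vv^T+o(1).\tag{C.2}$$
Thus $\Theta^+=\max(\Theta^-,1)+o(1)$. This proves the claim when $\gamma>0$, since then $\Theta_P(\gamma)>1$. When $\gamma=0$, we have $\Omega=f_0I$ and $\Theta^-=1$.

*Step 3: the lower bound.* Suppose that $\Sigma\le K=\Psi\otimes R\le\kappa\Sigma$. Put $a=1/\Psi^{-1}[u]$ and $b=1/R^{-1}[v]$. Then $\Psi\ge auu^T$ and $R\ge bvv^T$. Also $K\ge\lambda zz^T$ implies $\lambda K^{-1}[z]\le1$, that is, $ab\ge\lambda$.

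For $\xi\perp u$,
$$b\,\Psi[\xi]\le K[\xi\otimes v]\le\kappa\,\Omega[\xi\otimes v]\le\kappa(f_0+o(1))|\xi|^2 .$$
For $y\perp v$, every $x$ admissible in (C.1) is orthogonal to $z$. Hence $aR[y]\le K[x]\le\kappa\,\Omega[x]$, and minimizing over $x$ gives $aR[y]\le\kappa G[y]$.

The restriction of $K$ to $u^\perp\otimes v^\perp$ is the Kronecker product of the restrictions of its factors. On this subspace,
$$\Omega\le K\le\frac{\kappa^2(f_0+o(1))}{ab}\,I\otimes G .$$
Therefore $\kappa^2\ge\lambda\Theta^-/(f_0+o(1))$, where the error term does not depend on $K$.

*Step 4: the upper bound.* Fix $\tau>\Theta_P(\gamma)$, let $a=\sqrt{\lambda/(\tau f_0)}$, and take
$$K=\tau(I+auu^T)\otimes(G+af_0vv^T).$$
Expanding,
$$K=\tau I\otimes G+\tau a\,\{uu^T\otimes G+f_0I\otimes vv^T\}+\lambda zz^T.\tag{C.3}$$
Choose $\varepsilon>0$ with $(1+\varepsilon)\Theta_P(\gamma)<\tau$. Write $x=x'+u\otimes y$ with $x'\in u^\perp\otimes\mathbb R^L$. Since $a\to\infty$, Step 1 gives, for large $L$,
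$$\Omega[x]\le(1+\varepsilon)\Omega[x']+(1+\varepsilon^{-1})\Omega[u\otimes y]\le\tau(I\otimes G)[x']+\tau aG[y].$$
By (C.3), $\Sigma\le K$.

Conversely, (C.1) says that $uu^T\otimes G\le\Omega$. Compressing this inequality by $I\otimes\Pi$ and using (C.2) yields
$$uu^T\otimes G+f_0I\otimes vv^T\le\Omega+f_0zz^T+o(1)I\le(1+o(1))\Sigma .$$
The other two terms of (C.3) are bounded by a constant times $\Sigma$. Hence
$$\kappa(K)\le(1+o(1))\tau a=(1+o(1))\sqrt{\tau\lambda/f_0}.$$
Letting $\tau\downarrow\Theta_P(\gamma)$ proves the asymptotic formula.

*Step 5: the restricted problems.* We have $\Sigma\le P\,I\otimes\Sigma_{11}$ and $I\otimes\Sigma_{11}\le O(L)\Sigma$. Thus both restricted infima are $O(L)$.

Take unit vectors $\xi\perp u$ and $y\perp v$. If $\Psi=I$, then $K$ has equal values at $u\otimes v$ and $\xi\otimes v$, while the values of $\Sigma$ have ratio of order $L$. If $R=\Sigma_{11}$, the values of $K$ at $\xi\otimes v$ and $\xi\otimes y$ have ratio of order $L$, while those of $\Sigma$ are comparable. ∎

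## Appendix D

Here times and periods are numbered from zero, and implied constants depend only on $f$. For $x\in\mathbb C^N$, put
$$\hat x(\theta)=\sum_tx_te^{-\mathrm it\theta},\qquad\|x\|_r^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat x(\theta)|^2\,|e^{\mathrm i\theta}-e^{\mathrm i\theta_r}|^{-2d_r}\,d\theta .$$
The poles are distinct, so $f$ is comparable to the sum of its $m$ factors. Hence $T_N[x]\asymp\sum_r\|x\|_r^2$.

An *$N$-grid* is any set of $N$ equally spaced angles. The next lemma compares a Toeplitz form with a twisted version of the circulant approximation of Chan (1988).

**Lemma D.1.** *For every $N$, every $N$-grid $\mathcal G$ and every $x\in\mathbb C^N$,*
$$\|x\|_r^2\asymp\frac1N\sum_{\theta\in\mathcal G}\big(\langle\theta-\theta_r\rangle+N^{-1}\big)^{-2d_r}|\hat x(\theta)|^2 .$$
*Moreover, setting an initial segment of $x$ to zero increases $\|x\|_r$ by at most a constant factor.*

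*Proof.* After multiplying $x_t$ by $e^{-\mathrm it\theta_r}$, we may assume $\theta_r=0$. Write $d=d_r$. The density $\varphi(\theta)=|1-e^{\mathrm i\theta}|^{-2d}$ satisfies (2) with $\psi=2d\arg(1-e^{\mathrm i\theta})$, since $\|\psi\|_\infty=\pi d<\pi/2$. So (A.2) holds for $\|\cdot\|_r^2$ with a constant $\gamma_d<1$. This proves the last assertion.

Let $\zeta$ be the common value of $e^{-\mathrm iN\theta}$ on $\mathcal G$, and define $Cx=(\zeta x_{N-1},x_0,\dots,x_{N-2})$. For $0\le l<N$, the map $C^l$ cuts $x$ into two consecutive pieces, exchanges them, and multiplies one by $\zeta$. Each piece keeps its norm, by stationarity. Applying (A.2) before and after the exchange gives $\|C^lx\|_r\asymp\|x\|_r$.

The vectors $\chi_\theta=(e^{\mathrm it\theta})_t$, for $\theta\in\mathcal G$, satisfy $C\chi_\theta=e^{-\mathrm i\theta}\chi_\theta$, and $x=N^{-1}\sum_{\theta\in\mathcal G}\hat x(\theta)\chi_\theta$. Averaging over $l$ removes the cross terms:
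$$\|x\|_r^2\asymp\frac1N\sum_{l=0}^{N-1}\|C^lx\|_r^2=\frac1N\sum_{\theta\in\mathcal G}(F_N*\varphi)(\theta)\,|\hat x(\theta)|^2 .$$

It remains to show that $(F_N*\varphi)(\theta)\asymp h^{-2d}$, where $h=\langle\theta\rangle+1/N$. The lower bound holds because $F_N\gtrsim N$ on $[-1/N,1/N]$. For the upper bound, split $\int\varphi(t)F_N(\theta-t)\,dt$ at $\langle t\rangle=h/4$. Where $\langle t\rangle>h/4$, we have $\varphi(t)\lesssim h^{-2d}$. On the remaining arc,
$$F_N(\theta-t)\lesssim(\langle\theta-t\rangle+1/N)^{-1}\lesssim1/h,$$
and the integral of $\varphi$ over that arc is $O(h^{1-2d})$. ∎

Let $\omega_p=2\pi p/P$ and $u_p=P^{-1/2}(e^{\mathrm ij\omega_p})_j$ for $0\le p<P$. For $y\in\mathbb C^L$ and $1\le r\le m$, define
$$\ell_r(y)=L^{d_r-1/2}\hat y(\theta_r),\qquad q_r(y)=|\ell_r(y)|^2,\qquad w_{rp}=\big(\langle\omega_p-L\theta_r\rangle+P^{-1}\big)^{-2d_r}.$$
Also put $q_0(y)=T_L[y]$ and $w_{0p}=1$. Note that $1\lesssim w_{rp}\le P^{2d_1}$.

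**Lemma D.2.** *We have $q_r\lesssim q_0$. For $x=\sum_pu_p\otimes y_p$,*
$$\Sigma[x]\asymp\sum_{p=0}^{P-1}\sum_{r=0}^mw_{rp}\,q_r(y_p).\tag{D.1}$$

*Proof.* Lemma D.1, applied with the $L$-grid through $\theta_r$, gives $|\ell_r(y)|\lesssim\|y\|_r$. Hence $q_r\lesssim q_0$.

The $PL$-grid through zero is the union of the $L$-grids $\mathcal G_p=\{\theta:L\theta\equiv\omega_p \pmod{2\pi}\}$. On $\mathcal G_p$ we have $\hat x=\sqrt P\,\hat y_p$. Lemma D.1 therefore gives
$$\|x\|_r^2\asymp\sum_p\frac1L\sum_{\theta\in\mathcal G_p}\Big(\langle\theta-\theta_r\rangle+\frac1{PL}\Big)^{-2d_r}|\hat y_p(\theta)|^2 .\tag{D.2}$$
With $1/L$ in place of $1/(PL)$, the $p$th term would be comparable to $\|y_p\|_r^2$.

Let $\theta^*$ be a point of $\mathcal G_p$ nearest to $\theta_r$. Its distance from $\theta_r$ is $\delta/L$, where $\delta=\langle\omega_p-L\theta_r\rangle$. All other points are at distance at least $\pi/L$, so the two versions of the weight are comparable there. At $\theta^*$ they are $L^{2d_r}w_{rp}$ and a quantity of order $L^{2d_r}$. Thus the $p$th term of (D.2) is comparable to
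$$\|y_p\|_r^2+w_{rp}L^{2d_r-1}|\hat y_p(\theta^*)|^2 .\tag{D.3}$$

Let $y^{(l)}$ be $y$ with its first $l$ entries set to zero. Summation by parts and Lemma D.1 give
$$L^{d_r-1/2}\,|\hat y(\theta^*)-\hat y(\theta_r)|\le\delta\max_l|\ell_r(y^{(l)})|\lesssim\delta\,\|y\|_r .$$
Since $w_{rp}\delta^2\lesssim1$, we may replace $\theta^*$ by $\theta_r$ in (D.3). Summing over $p$ and $r$ proves (D.1). ∎

**Proof of Theorem 3.5.** Write $\delta_{rs}=\langle L(\theta_r-\theta_s)\rangle$.

*Step 1: test vectors.* The vectors $h_r=L^{-d_r-1/2}(e^{\mathrm ik\theta_r})_k$ satisfy $q_0(h_r)\lesssim1$, by Lemma D.1 with the grid through $\theta_r$. They also satisfy $\ell_r(h_r)=1$ and, for $s\ne r$, $\ell_s(h_r)=O(L^{d_s-d_r-1})=o(1)$. For large $L$, inverting the matrix $(\ell_s(h_r))$ gives vectors $g_r$ with
$$\ell_s(g_r)=\mathbf 1_{\{r=s\}},\qquad q_0(g_r)\asymp1 .$$
For the finitely many remaining $L>m$, such vectors exist by Vandermonde independence. Since $L>m$, there is also a vector $g_0$ annihilated by every $\ell_s$, with $q_0(g_0)=1$. By (D.1),
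$$\Sigma[u_p\otimes g_r]\asymp w_{rp},\qquad0\le r\le m.\tag{D.4}$$

*Step 2: the lower bound.* By (B.1) and (D.4),
$$\kappa_{P,L}^2\gtrsim\frac{w_{rp}\,w_{sp'}}{w_{sp}\,w_{rp'}} .$$
For $r,s\ge1$, choose $\omega_p$ nearest to $L\theta_r$ and $\omega_{p'}$ nearest to $L\theta_s$. This gives $\kappa_{P,L}\gtrsim(1+P\delta_{rs})^{d_r+d_s}$.

For $(r,s)=(1,0)$, choose $\omega_p$ nearest to $L\theta_1$ and $\omega_{p'}$ nearest to $L\theta_1+\pi$. Then
$$w_{1p}\asymp P^{2d_1},\qquad w_{1p'}\asymp1,\tag{D.5}$$
so $\kappa_{P,L}\gtrsim P^{d_1}$. Together these bounds give $\kappa_{P,L}\gtrsim\Lambda$.

*Step 3: balancing the weights.* Set $b_0=1$ and, for $r\ge1$,
$$B_r=\min\{P,\Lambda^{1/(d_1+d_r)}\},\qquad b_r=(P/B_r)^{2d_r}.$$
The definition of $\Lambda$ gives $\Lambda\ge P^{d_1}$, $B_r\ge\sqrt P$ and $P\delta_{1r}\le\pi B_r$. Fix $p$ and put $\nu_r=w_{rp}/b_r$. We claim that
$$\nu_r/\nu_s\lesssim\Lambda\qquad(0\le r,s\le m).\tag{D.6}$$

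For $r\ge1$, put $\Delta_r=1+P\langle\omega_p-L\theta_r\rangle$. Then $1\le\Delta_r\lesssim P$ and $\nu_r=(B_r/\Delta_r)^{2d_r}$. Consequently,
$$\nu_r\le B_r^{2d_r}\le\Lambda,\qquad\nu_r^{-1}\lesssim(P/B_r)^{2d_r}\le P^{d_r}\le\Lambda .$$
Since $\nu_0=1$, this proves (D.6) when an index is zero.

For $r,s\ge1$, the triangle inequality gives
$$\Delta_s\le\Delta_r+P\delta_{1r}+P\delta_{1s}\lesssim\max\{\Delta_r,B_r,B_s\}.$$
There are three cases.

* If the maximum is $\Delta_r$, then $\nu_r\le1$, and (D.6) follows from $\nu_s^{-1}\lesssim\Lambda$.
* If the maximum is $B_s$, then $\nu_s\gtrsim1$, and (D.6) follows from $\nu_r\le\Lambda$.
* Otherwise $\Delta_s\lesssim B_r$ and $B_r>B_s$. This forces $B_s=\Lambda^{1/(d_1+d_s)}$ and $d_r<d_s$.

In the last case, $\nu_r/\nu_s\lesssim B_r^{2d_r+2d_s}B_s^{-2d_s}\le\Lambda^\beta$, where
$$\beta=\frac{2(d_r+d_s)}{d_1+d_r}-\frac{2d_s}{d_1+d_s}\le\frac{4d_s}{d_1+d_s}-\frac{2d_s}{d_1+d_s}\le1 .$$
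The first inequality holds because $t\mapsto(t+d_s)/(t+d_1)$ is nondecreasing. This proves (D.6).

*Step 4: the upper bound.* Define
$$a_p=\min_{0\le r\le m}\frac{w_{rp}}{b_r},\qquad\Psi=\sum_pa_pu_pu_p^*,\qquad R[y]=\sum_{r=0}^mb_rq_r(y).$$
Since $f$ is even, reflection $\theta\mapsto-\theta$ permutes the poles and preserves their exponents. Each $b_r$ depends on $r$ only through $d_r$. Hence $a_{P-p}=a_p$, the matrix $\Psi$ is real circulant, and $R$ is real Toeplitz. Both are positive definite with constant diagonal, so they can be rescaled to correlation matrices.

By (D.6), $a_pb_r\le w_{rp}\lesssim\Lambda\,a_pb_r$. Substituting in (D.1) gives
$$\Psi\otimes R\lesssim\Sigma\lesssim\Lambda\,\Psi\otimes R,$$
which completes the proof of (4).

*Step 5: the restricted problems.* Lemma D.2 gives $I\otimes T_L\lesssim\Sigma\lesssim P^{2d_1}I\otimes T_L$, so both restricted infima are $O(P^{2d_1})$.

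For the lower bounds, take $p,p'$ as in (D.5). If $\Psi=I$, compare $u_p\otimes g_1$ with $u_{p'}\otimes g_1$. If $R=T_L$, compare $u_p\otimes g_1$ with $u_p\otimes g_0$. In each case the two values of $\Psi\otimes R$ are comparable, while by (D.4) the two values of $\Sigma$ have ratio of order $P^{2d_1}$. ∎
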